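# When Are Balanced Learning Rates Optimal? Exact Dynamics and Sharp Transitions at All Horizons in Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a fixed learning-rate budget should be divided between the layers of a two-layer linear network of width $h$ under random orthogonal initialization. Pang et al. (2026) showed, for a surrogate loss, that equal rates are suboptimal after one step of gradient descent and locally optimal after two. We give an exact formula for the true test loss after any number $t$ of steps and determine when equal rates are *globally* optimal. Let $\eta$ be the mean of the two rates. Equal rates change from the worst allocation to the best one at $\eta(t-1)=3h+O(\sqrt h)$. If $\eta\le h^\alpha$ for a fixed $\alpha<3/2$, they remain best until
$$\eta t/h^{3/2}=\tfrac14\log h+\tfrac12\log\log h-\tfrac12\log 3+o(1),$$
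and they are never optimal again. We compute the optimal imbalance and the optimal loss after this second transition. At the critical rate $\eta=h^{3/2}$, the second transition occurs at $t\sim\frac14\log_2h$.

## 1 Introduction

The layers of a neural network are often trained with different learning rates, and the best ratio between them may depend on how long training lasts. Linear networks are a natural setting for this question, because their layers interact nonlinearly while their test loss remains computable.

Pang et al. (2026) studied the first two steps of gradient descent (GD) in such networks. They removed the self-interaction term from each gradient, computed the resulting surrogate loss, and bounded its distance from the true loss. For two layers and $\eta_1+\eta_2=2h^\alpha$, they found that $\eta_1=\eta_2$ is not a local minimum after one step, but is one after two steps when $1<\alpha\le3/2$ and $h$ is large. Supported by multi-step experiments, they proposed that balance becomes preferable as training proceeds.

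Three questions remain. The first is whether the conclusion holds for the true loss. For $1<\alpha<3/2$, the two-step surrogate varies by order $h^{3\alpha-5}$ across allocations, which is below their error bound $O(h^{-1/2})$. The second is whether the minimum is global. The third is what happens at later steps and at smaller rates.

In this paper, we answer these questions for the same two-layer model, using the exact gradients. Our contributions are:

- An exact formula for the test loss at every width, every pair of learning rates and every step (Theorem 5.1).
- The sharp threshold at which balance becomes the unique global optimum. It covers small rates as well, and at two steps it differs from the surrogate threshold by a factor of six (Theorem 5.3).
- A second sharp transition, after which balance is permanently suboptimal, together with the optimal allocation beyond it (Theorem 5.4).
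- The leading-order location of the second transition at the critical scale $\alpha=3/2$ (Theorem 5.5).

## 2 Related Work

### 2.1 Layer-wise Hyperparameter Tuning

Layer-wise rates are used in large-batch training (You et al., 2017) and in spectrum-based schedulers (Zhou et al., 2023). The closest theoretical work is Pang et al. (2026), whose model and budget constraint we adopt. Sakai and Imaizumi (2026) study the optimal learning rate at growing horizons in a linear network with one trainable matrix, where no allocation problem arises.

### 2.2 Layer-balancing Phenomenon

Saxe et al. (2014) decoupled linear networks into modes with logistic learning curves. Gradient flow conserves the imbalance between layers (Du et al., 2018). Tarmoun et al. (2021) and Min et al. (2021) show that imbalance can accelerate convergence, and Kunin et al. (2024) solve a single-neuron gradient flow with layer-specific rates. For discrete GD on real scalar factorization, the multiplicative evolution of the imbalance and the use of sum and difference coordinates are known; see Wang et al. (2021) and Hofmann (2026). We use complex versions of these tools.

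Bartlett et al. (2018) show that a negative eigenvalue of a symmetric target obstructs GD from the identity. This obstruction gives the loss floor in Theorem 5.1. Our second transition occurs while the loss is still of order $(\log h)^{-1/2}$, far above that floor. Apart from Pang et al. (2026), the works discussed here do not optimize the allocation of a fixed budget at a finite horizon.

## 3 Preliminaries and Setup

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on parameters declared fixed. The symbol $o(1)$ refers to $h\to\infty$, uniformly over the stated ranges. In recursions, a prime denotes the next iterate.

**Two-layer NN and dataset.** The student is $f(\mathbf x)=\frac1h\mathbf x^\top W_1W_2$ with $W_1,W_2\in\mathbb R^{h\times h}$. The labels are $Y=XM$. The matrices $W_1^0$, $W_2^0$, $X/\sqrt h$ and $\sqrt hM$ are independent and Haar distributed on $O(h)$.

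**Training procedure.** Both layers are updated simultaneously by GD on $\frac1{2h}\|Y-f(X)\|_F^2$, with constant rates $\eta_1,\eta_2\ge0$. Since $X^\top X=hI$, the updates are
$$W_1'=W_1+\tfrac{\eta_1}h\big(M-\tfrac1hW_1W_2\big)W_2^\top,\qquad W_2'=W_2+\tfrac{\eta_2}hW_1^\top\big(M-\tfrac1hW_1W_2\big).$$
For a standard Gaussian test input, the test loss is $L_t=\mathbb E\|M-\frac1hW_1^tW_2^t\|_F^2$.

**Learning-rate budget.** We fix $\eta_1+\eta_2=2\eta>0$ and write
$$\varepsilon=h^{-1/2},\qquad \gamma=\frac{\eta}{h^{3/2}},\qquad \tau=\gamma t,\qquad \delta=\frac{\eta_1-\eta_2}{\eta_1+\eta_2},\qquad q=1-\delta^2,\qquad \rho=\sqrt q .$$
Thus $q=1$ is the balanced allocation, and $q=0$ trains one layer only.

## 4 Overview of Main Results: A Finite Window for Balance

Define
$$\tau_*=\tfrac14\log h+\tfrac12\log\log h-\tfrac12\log3 .$$
For $\eta=h^\alpha$ with fixed $\alpha<3/2$ and large $h$, there are three phases, separated by narrow transition windows.

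| Horizon | Balanced rates | Optimal allocation |
|---|---|---|
| $1\le t<1+3h^{1-\alpha}$ | unique worst | one layer only |
| $1+3h^{1-\alpha}<t<h^{3/2-\alpha}\tau_*$ | unique best | $\eta_1=\eta_2$ |
| $t>h^{3/2-\alpha}\tau_*$ | suboptimal | $\delta^2\asymp1/\tau$, for $\tau\le\log^2h$ |

**Why balance ends.** The network splits into modes indexed by the angle $\theta$ between initialization and target. The growing component of a mode starts at $\frac\varepsilon2(\rho^{-1}+\cos\theta)$ and increases like $e^{2\rho\tau}$. Balance gives the fastest growth, but it also gives the smallest starting value, which vanishes at $\theta=\pi$. Once the other modes have been learned, those near $\pi$ dominate the loss, and a small imbalance helps.

## 5 Main Results

### 5.1 Exact Test Loss

For $\theta\in[0,\pi]$, start from $w_0=\varepsilon e^{i\theta}$ and $n_0=\varepsilon$, put $r=1-w$, and iterate
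$$w'=w+2\gamma nr+\gamma^2q\,r^2\bar w,\qquad n'=n\big(1+\gamma^2q|r|^2\big)+2\gamma q\operatorname{Re}(r\bar w).\tag{1}$$

**Theorem 5.1.** For all $h\ge2$, $\eta>0$ and $t\ge0$, the test loss depends on the allocation only through $q$, and
$$L_t(q)=\Big(1-\frac1h\Big)\frac1\pi\int_0^\pi|r_t(\theta)|^2\,d\theta+\frac{|r_t(0)|^2+|r_t(\pi)|^2}{2h}.\tag{2}$$
In particular, $L_t(1)\ge\frac1{2h}$ for every $t$, and
$$L_1(q)=(1+\varepsilon^2)\Big[(1-2\gamma\varepsilon)^2+4\varepsilon^2(1-2\gamma\varepsilon)\gamma^2q+\varepsilon^2(1+3\varepsilon^2)\gamma^4q^2\Big].\tag{3}$$

The proof is in Appendix B. Below the critical scale, (2) has a closed-form approximation with a *relative* error bound. Set
$$\kappa=\frac1\rho,\qquad b=\frac\varepsilon2e^{2\rho\tau},\qquad P=1+\kappa b,\qquad H(\rho)=\frac{P}{(P^2-b^2)^{3/2}} .$$

**Proposition 5.2.** If $\vartheta:=\gamma+\varepsilon$ is below an absolute constant, then for all $t\ge0$ and $\rho\in[\frac14,1]$,
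$$L_t(\rho^2)=e^{O(\vartheta(1+\tau))}\Big[H(\rho)+\frac1{2h(P-b)^2}\Big].$$

The proof is in Appendix D.

### 5.2 Relationship between Test Loss and Layer-wise Learning Rates

#### 5.2.1 The Onset of Balance

**Theorem 5.3.** There are absolute constants $h_0,C,c_1>0$ such that the following hold for $h\ge h_0$, $0<\eta\le h^{3/2}$ and $t\ge1$.

1. If $\eta(t-1)\le3h-C\sqrt h$, then $L_t$ is strictly increasing on $[0,1]$. Balance is the unique worst allocation.
2. If $\eta(t-1)\ge3h+C\sqrt h$ and $\varepsilon(1+\gamma)^{2t}\le c_1$, then $L_t$ is strictly decreasing on $[0,1]$. Balance is the unique best allocation.

The proof is in Appendix C.

**Comparison with the two-step surrogate.** For $t=2$, fixed $1<\alpha\le3/2$ and large $h$, part 2 strengthens the conclusion of Pang et al. from a local minimum of the surrogate to the global minimum of the true loss. For $\eta\asymp h$ the two losses disagree. Their formula and equation (9) below give, respectively,
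$$\partial_qL_2^{\rm surrogate}=4\varepsilon^2\gamma^2\Big(1-\frac{2\eta}h+o(1)\Big),\qquad \partial_qL_2=24\varepsilon^2\gamma^2\Big(1-\frac\eta{3h}+o(1)\Big).$$
At $\eta=2h$, balance minimizes the surrogate and maximizes the true loss.

#### 5.2.2 The End of Balance

Put
$$\lambda=\frac{3\varepsilon e^{2\tau}}{4\tau},\qquad f_\lambda(s)=e^{-s/3}\Big(1+\frac\lambda3se^{-s}\Big).$$
For $\lambda>1$, let $s_\lambda\in(0,\frac34)$ be the unique positive root of $\lambda e^{-s}(1-\frac43s)=1$.

**Theorem 5.4.** Fix $\alpha<3/2$ and $m>0$. For all sufficiently large $h$ and all $0<\eta\le h^\alpha$, the following hold.

1. If $\eta(t-1)\ge3h+C\sqrt h$ and $\tau\le\tau_*-m$, then $L_t$ is strictly decreasing on $[0,1]$. Balance is the unique best allocation.
2. For every $t$ with $\tau\ge\tau_*+m$, balance does not minimize $L_t$.
3. If $\tau_*+m\le\tau\le\log^2h$, every optimal allocation satisfies $\tau\delta^2=s_\lambda+o(1)$. Moreover,
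$$\min_qL_t(q)=\frac{1+o(1)}2\,h^{1/4}e^{-\tau}f_\lambda(s_\lambda)^{-3/2},\qquad L_t(1)=\frac{1+o(1)}2\Big(h^{1/4}e^{-\tau}+\frac1h\Big).$$

The proof is in Appendix E.

#### 5.2.3 The Critical Learning Rate

At $\eta=h^{3/2}$ the steps are of order one, and Proposition 5.2 does not apply. The window is nevertheless finite.

**Theorem 5.5.** Let $\eta=h^{3/2}$, fix $\beta>0$, and let $h$ be sufficiently large. Balance is the unique best allocation for $2\le t\le\frac14\log_2h-C$, where $C$ is absolute. It is not optimal for any $t\ge\frac{1+\beta}4\log_2h$.

The proof is in Appendix F.

## 6 Discussion

**The cost of exact balance.** As $\lambda\to\infty$, we have $s_\lambda\to\frac34$ and $f_\lambda(s_\lambda)\sim\lambda/(4e)$. Theorem 5.4(3) then gives
$$\frac{|\eta_1-\eta_2|}{\eta_1+\eta_2}\sim\sqrt{\frac3{4\tau}},\qquad \min_qL_t(q)\sim\frac12\Big(\frac{16e\tau}3\Big)^{3/2}he^{-4\tau}.$$
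At $\tau=\frac12\log h$, balanced training has loss of order $h^{-1/4}$. A relative imbalance of order $(\log h)^{-1/2}$ reduces it to order $h^{-1}\log^{3/2}h$.

**Neither layer is preferred.** Exchanging $\eta_1$ and $\eta_2$ leaves $L_t$ unchanged at every step. In this model, only the size of the imbalance matters.

## 7 Conclusion

In a wide two-layer linear network with orthogonal initialization, equal learning rates are globally optimal during a finite window of training. We located both ends of this window for every scale $\eta=h^\alpha$ with $\alpha\le3/2$. The transition found by Pang et al. is the opening of the window. Its closing shows that the advantage of balance does not persist.

# Appendix

## A Limitations

We treat the expected loss of the two-layer orthogonal model with constant rates. The three-layer and Gaussian models of Pang et al. are not covered, and we have not optimized the lower bounds on $h$. For rates $h^{3/2-o(1)}\le\eta<h^{3/2}$, Theorems 5.1 and 5.3 apply, but we do not locate the second transition.

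## B Exact Dynamics

**Proof of Theorem 5.1.** Write $W_1=W_1^0A_1$, $W_2=A_2W_2^0$ and $M=\varepsilon W_1^0UW_2^0$. Then $U$ is Haar distributed, and initially $A_1=A_2=I$. With $\gamma_i=\eta_i\varepsilon^3$ and $R=U-\varepsilon A_1A_2$, we have
$$A_1'=A_1+\gamma_1RA_2^\top,\qquad A_2'=A_2+\gamma_2A_1^\top R,\qquad L_t=\tfrac1h\mathbb E\|R_t\|_F^2 .$$
By induction, $A_1$ and $A_2$ are real polynomials in $U$ and $U^\top=U^{-1}$. They are therefore diagonal in a unitary eigenbasis of $U$, and transposition conjugates their eigenvalues.

Let $a_1,a_2$ be their eigenvalues at the eigenvalue $z=e^{-i\theta}$ of $U$. Put
$$w=\varepsilon\bar za_1a_2,\qquad n=\frac\varepsilon{2\gamma}\big(\gamma_1|a_2|^2+\gamma_2|a_1|^2\big),\qquad d=\frac\varepsilon{2\gamma}\big(\gamma_1|a_2|^2-\gamma_2|a_1|^2\big).$$
The corresponding eigenvalue of $R$ is $zr$, so $a_1'=a_1+\gamma_1zr\bar a_2$ and $a_2'=a_2+\gamma_2zr\bar a_1$. Expanding and using $\gamma_1\gamma_2=\gamma^2q$ gives (1), as well as
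$$r'=r\big(1-2\gamma n-\gamma^2q\,r\bar w\big),\qquad d'=d\big(1-\gamma^2q|r|^2\big),\qquad n^2=d^2+q|w|^2.\tag{4}$$
Here $n\ge0$ and $d_0^2=\varepsilon^2(1-q)$. Also, $|r_t|$ is even in $\theta$.

We now average over $U$. The Weyl integration formula gives the following intensities for the eigenangles in $(0,\pi)$ (Meckes, 2019, Section 3.2).

| Dimension and determinant | Intensity | Forced eigenvalues |
|---|---|---|
| $h=2N$, $\det=1$ | $\frac1\pi+\frac2\pi\sum_{j=1}^{N-1}\cos^2j\theta$ | none |
| $h=2N$, $\det=-1$ | $\frac2\pi\sum_{j=1}^{N-1}\sin^2j\theta$ | $1,-1$ |
| $h=2N+1$, $\det=1$ | $\frac2\pi\sum_{j=1}^{N}\sin^2\big((j-\frac12)\theta\big)$ | $1$ |
| $h=2N+1$, $\det=-1$ | $\frac2\pi\sum_{j=1}^{N}\cos^2\big((j-\frac12)\theta\big)$ | $-1$ |

Averaging over the sign of the determinant gives the constant intensity $\frac{h-1}{2\pi}$, and expected multiplicity $\frac12$ at each of $\pm1$. Each angle in $(0,\pi)$ represents two eigenvalues. This proves (2).

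If $q=1$ and $\theta=\pi$, then $a_1=a_2$ is real. Hence $w\le0$ and $|r|\ge1$, which gives $L_t(1)\ge\frac1{2h}$.

Let $\nu$ be the probability measure in (2). It satisfies $\int\cos\theta\,d\nu=0$ and $\int\cos^2\theta\,d\nu=\frac12(1+\varepsilon^2)$. Since $|r_0|^2=1+\varepsilon^2-2\varepsilon\cos\theta$ and $\operatorname{Re}(r_0\bar w_0)=\varepsilon\cos\theta-\varepsilon^2$, we obtain
$$\int|r_0|^2\operatorname{Re}(r_0\bar w_0)\,d\nu=-2\varepsilon^2(1+\varepsilon^2),\qquad \int|r_0|^4d\nu=(1+\varepsilon^2)(1+3\varepsilon^2).\tag{5}$$
Integrating the squared modulus of the first identity in (4) now gives (3). $\square$

## C The Onset of Balance

### C.1 A Complex Estimate for Small Outputs

Write $w=u+iv$ and $\omega=u^2+v^2$. Then (1) becomes
$$\begin{aligned}
u'&=u+2\gamma n(1-u)+\gamma^2q(u-2\omega+u\omega),\\
v'&=v\big(1-2\gamma n-\gamma^2q(1-\omega)\big),\\
n'&=n\big(1+\gamma^2q(1-2u+\omega)\big)+2\gamma q(u-\omega),
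\end{aligned}\tag{6}$$
and $L_t=\int(1-2u_t+\omega_t)\,d\nu$. These polynomial formulas define $p_t=(u_t,v_t,n_t)$ and $L_t$ for complex $\gamma$ and $q$. This lets us bound derivatives by Cauchy's estimate. Define
$$S_t=\sum_{j\ge0}\binom{2t}{2j+1}\gamma^{2j+1}q^j,\qquad E_t=L_t-1+2\varepsilon S_t .$$

**Lemma C.1.** Let $\Gamma>0$, $0<\sigma\le2$, $|\gamma|\le\Gamma$ and $|q|\le\sigma^2$. Put
$$\|p\|=\max(|u|,|v|,|n|/\sigma),\qquad Z_t=\frac{2\varepsilon}\sigma(1+\Gamma\sigma)^{2t}.$$
If $Z_t\le\frac1{24}$, then $\|p_t\|\le2Z_t$ and $|E_t|\le56Z_t^2$.

**Proof.** Let $\mu=(1+\Gamma\sigma)^2$. The linear part $J$ of (6) multiplies $v$ by $1-\gamma^2q$ and acts on $(u,n)$ by
$$\begin{pmatrix}1&\gamma\\ \gamma q&1\end{pmatrix}^2 .$$
Thus $\|J\|\le\mu$. For $\|p\|\le1$, the remaining terms of (6) have norm at most $6(\mu-1)\|p\|^2$. Also $\|p_0\|\le Z_0$.

If $\|p_j\|\le2Z_j$ for all $j<t$, then
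$$\|p_t-J^tp_0\|\le24(\mu-1)\sum_{j<t}\mu^{t-1-j}Z_j^2\le24Z_t^2\le Z_t .$$
This proves the first claim by induction. Since $\int u_0\,d\nu=0$, the first coordinate of $\int J^tp_0\,d\nu$ is $\varepsilon S_t$. Hence $|E_t|\le48Z_t^2+8Z_t^2$. $\square$

**Lemma C.2.** There is an absolute constant $c_2>0$ with the following property. If $0<\gamma\le1$, $t\ge2$, $\tau\ge1$, $\rho\in[0,1]$ and
$$\zeta(\rho):=\frac{\varepsilon(1+\gamma\rho)^{2t}}{\rho+1/\tau}\le c_2,$$
then $\partial_qL_t(\rho^2)<0$.

**Proof.** Take $\Gamma=\gamma$ and $\sigma=\rho+1/\tau$ in Lemma C.1. Then $Z_t\le2e^2\zeta$, which is at most $\frac1{24}$ for small $c_2$. The disc $|q|\le\sigma^2$ contains the disc of radius $\sigma/\tau$ about $\rho^2$. Therefore
$$|\partial_qE_t(\rho^2)|\le C\zeta^2\tau/\sigma.\tag{7}$$

With $g=\gamma\rho$, we claim that
$$\partial_qS_t\ge c\,\tau(1+g)^{2t}/\sigma^2.\tag{8}$$
If $\rho\tau\le2$, this follows from $\partial_qS_t\ge\binom{2t}3\gamma^3\ge\tau^3/2$, together with $(1+g)^{2t}\le e^4$ and $\sigma\ge1/\tau$. If $\rho\tau\ge2$, differentiating $S_t=\frac{(1+g)^{2t}-(1-g)^{2t}}{2\rho}$ gives
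$$\partial_qS_t\ge\frac{(1+g)^{2t}}{4\rho^2}\Big(\frac{2\tau}{1+g}-\frac1\rho\Big)\ge\frac{\tau(1+g)^{2t}}{8\rho^2}.$$
By (7) and (8), $\partial_qL_t\le(-c+C\zeta)\zeta\tau/\sigma$. This is negative for small $c_2$. $\square$

### C.2 Proof of Theorem 5.3

The case $t=1$ follows from (3). Let $t\ge2$ and $\chi=\eta(t-1)/(3h)$, so that $\tau\le6\varepsilon\chi$.

**Case 1: $\tau\le1$.** Lemma C.1 with $\Gamma=2/t$ and $\sigma=2$ gives $E_t=O(\varepsilon^2)$ on $|\gamma|\le2/t$, $|q|\le4$. By Cauchy's estimate, for $q\in[0,1]$ the coefficient of $\gamma^k$ in $\partial_qE_t$ has modulus at most $C\varepsilon^2(t/2)^k$. The terms with $k\ge3$ thus contribute $O(\varepsilon^2\tau^3)$.

Since $\partial_qS_t$ is divisible by $\gamma^3$, the lower coefficients of $\partial_qE_t$ are those of $\partial_qL_t$. Let $\phi=\operatorname{Re}(r_0\bar w_0)$. By (1), $n_j=\varepsilon+2\gamma qj\phi$ modulo $\gamma^2$. By (4), the $q$-dependent part of $|r_t|^2$ modulo $\gamma^3$ is
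$$-2|r_0|^2\gamma^2q\sum_{j<t}(4j+1)\phi=-2\binom{2t}2\gamma^2q\,|r_0|^2\phi .$$
Using (5), we obtain
$$\partial_qL_t=4\varepsilon^2(1+\varepsilon^2)\binom{2t}2\gamma^2-2\varepsilon\,\partial_qS_t+O(\varepsilon^2\tau^3).$$
The series for $S_t$ gives $\partial_qS_t=\binom{2t}3\gamma^3(1+\psi)$ with $0\le\psi\le C\tau^2$. Hence
$$\frac{\partial_qL_t}{4\varepsilon^2\gamma^2\binom{2t}2}=1-\chi(1+\psi)+O(\varepsilon^2+\varepsilon\chi).\tag{9}$$
For a large enough $C$, the right side is positive when $\chi\le1-C\varepsilon$ and negative when $\chi\ge1+C\varepsilon$.

**Case 2: $\tau\ge1$.** Here $\chi\ge1/(6\varepsilon)$, so only part 2 can apply. We have
$$(1+\gamma\rho)^{2t}\le(1+\gamma)^{2t}e^{-(1-\rho)\tau}.$$
Moreover, $e^{-(1-\rho)\tau}/(\rho+1/\tau)\le2$. This is clear for $\rho\ge\frac12$, and it follows from $\tau e^{-\tau/2}\le1$ for $\rho\le\frac12$. Thus $\zeta(\rho)\le2c_1$ on $[0,1]$. Take $c_1=c_2/2$ and apply Lemma C.2. $\square$

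## D Dynamics at All Times

For $\rho>0$, put $g=\gamma\rho$ and
$$x=\tfrac12(n/\rho+u),\qquad y=\tfrac12(n/\rho-u).$$
Both are nonnegative by (4), and $x_0=\frac\varepsilon2(\kappa+\cos\theta)$. Equations (4) and (6) give
$$\begin{aligned}
x'&=x\big(1+g(1-x+y)\big)^2-gv^2\big(1+g(1-x)\big),\\
v'&=v\big[(1-\gamma n)^2-\gamma^2(q+d^2)\big],\\
4xy&=v^2+d^2/q .
\end{aligned}\tag{10}$$
Define
$$F_g(x)=x\big(1+g(1-x)\big)^2,\qquad \Pi_g(x)=1-2gx-g^2x(1-x),$$
so that $1-F_g(x)=(1-x)\Pi_g(x)$.

**Lemma D.1.** Let $h$ exceed an absolute constant, $0<\gamma\le1$ and $\rho\in[\frac14,1]$. For every $\theta$ and at every step, $|v|\le\varepsilon$, $y\le3\varepsilon$ and $x\le\frac65$. Moreover,
$$x'=F_g(x)e^{O(g\varepsilon)},\qquad r'=r\big(\Pi_g(x)+O(g\varepsilon)\big),\qquad x'\ge\min(x,\tfrac12).\tag{11}$$

**Proof.** By continuity in $\theta$, we may assume $x_0>0$. We prove by induction that
$$|v|\le|v_0|,\qquad |d|\le|d_0|,\qquad x_0\le x\le\tfrac65 .$$

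Under these bounds, the last identity in (10) gives $y\le y_0\le3\varepsilon$. Hence $|r|^2\le2$, and (4) gives $|d'|\le|d|$. Next, $0\le\gamma n\le2$ and $q+d^2\le1$. The multiplier of $v$ in (10) is therefore a difference of two numbers in $[0,1]$, so $|v'|\le|v|$.

We also have $v^2\le2\varepsilon^2(1+\cos\theta)\le4\varepsilon x$ and $1+g(1-x)\in[\frac45,2]$. With (10), these give the first relation in (11). The second follows from (4), because $w$ and $n/\rho$ both equal $x+O(\varepsilon)$.

It remains to bound $x'$.

- If $x\ge1+3\varepsilon$, then (10) gives $x'\le x$. Otherwise $F_g(x)\le\frac{32}{27}$, so $x'\le\frac65$.
- If $x\le\frac9{10}$, then $F_g(x)\ge x(1+g/5)$, so $x'\ge x$. Otherwise $F_g(x)\ge0.576$, so $x'\ge\frac12$.

This closes the induction and proves the third relation. $\square$

**Proof of Proposition 5.2.** Assume $x_0>0$. For small $\vartheta$, taking logarithms in (11) shows that
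$$\frac{|r'|}{x'}=\frac{|r|}x\,e^{-2g+O(g\vartheta)},\qquad \frac1{x'}=\Big(\frac{e^{-2g}}x+1-e^{-2g}\Big)e^{O(g\vartheta)}.$$
The second recursion is affine in $1/x$ with nonnegative coefficients, so the errors in the exponent add over steps. Since $gt=\rho\tau$,
$$\frac1{x_t}=\Big(\frac{e^{-2\rho\tau}}{x_0}+1-e^{-2\rho\tau}\Big)e^{O(\vartheta\tau)} .$$
Combine this with the first recursion, using $|r_0|=1+O(\varepsilon)$ and $x_0=O(\varepsilon)$. We get
$$|r_t(\theta)|=\frac{e^{O(\vartheta(1+\tau))}}{1+x_0e^{2\rho\tau}}=\frac{e^{O(\vartheta(1+\tau))}}{P+b\cos\theta}.\tag{12}$$
By continuity, this also holds when $x_0=0$. Substitute (12) into (2) and use
$$\frac1\pi\int_0^\pi\frac{d\theta}{(P+b\cos\theta)^2}=H,\qquad (P+b)^{-2}\le H.\qquad\square$$

## E The End of Balance

Throughout this section, $\eta\le h^\alpha$ with fixed $\alpha<3/2$, so $\vartheta\le h^{-c}$. The quantity $\lambda$ increases in $\tau$ for $\tau\ge\frac12$, and it equals $e^{\pm2m}+o(1)$ at $\tau=\tau_*\pm m$.

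### E.1 Approximating the Derivative

**Lemma E.1.** If $1\le\tau\le\tau_*$, then $\big|\partial_\rho\big(L_t(\rho^2)-H(\rho)\big)\big|\le h^{-c}$ on $[\frac12,1]$.

**Proof.** We first bound second derivatives. Fix $\rho\in[\frac12,1]$ and use Lemma C.1 with $\Gamma=\gamma$ and $\sigma=\rho+1/\tau$. Let $j\le t$ be the largest index with $Z_j\le\frac1{24}$. Since $Z_t\le C\log h$, we have $\gamma(t-j)\le C\log\log h$.

The polynomial $p_j(q)$ is bounded on $|q|\le\sigma^2$, uniformly in $\theta$. Cauchy's estimate gives
$$|p_j(q)-p_j(\rho^2)|\le C\tau|q-\rho^2|\qquad\text{for }|q-\rho^2|\le\tfrac1{2\tau}.$$

The real orbit $p_i(\rho^2)$ is bounded by Lemma D.1. The map (6) has the form $p\mapsto p+\gamma\Phi(p,q,\gamma)$ for a fixed polynomial $\Phi$. Consequently, as long as
$$|p_i(q)-p_i(\rho^2)|+|q-\rho^2|$$
is at most $1$, it grows by a factor of at most $1+C\gamma$ per step. Between steps $j$ and $t$, the total factor is at most $(\log h)^C$. Thus $L_t$ is bounded on a complex disc of radius $(\log h)^{-C}$ about $\rho^2$, and Cauchy's estimate gives $|\partial_\rho^2L_t(\rho^2)|\le(\log h)^C$.

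The same bound holds for $H''$, because $b,\tau\le\log h$ and $P^2-b^2\ge1$.

Let $G(\rho)=L_t(\rho^2)-H(\rho)$. Proposition 5.2 gives $\|G\|_\infty\le C\vartheta\log h$ on $[\frac12,1]$. Taylor's formula with a step of length $\sqrt\vartheta$ inside this interval yields
$$\|G'\|_\infty\le2\vartheta^{-1/2}\|G\|_\infty+\tfrac12\vartheta^{1/2}\|G''\|_\infty\le h^{-c}.\qquad\square$$

### E.2 Proof of Theorem 5.4(1)

By Theorem 5.3, we may assume $\varepsilon e^{2\tau}\ge\varepsilon(1+\gamma)^{2t}>c_1$. Then $\tau\sim\frac14\log h$ and $\lambda\le e^{-m}$.

By Lemma C.2, it remains to treat those $\rho$ with $\zeta(\rho)>c_2$. For these,
$$c_2<\tau\varepsilon e^{2\rho\tau}\le(\log h)^2e^{-2(1-\rho)\tau},$$
so $\rho=1-o(1)$. It follows that $b\ge\frac12\rho\,\zeta(\rho)\ge c_2/4$. Also $b\le\frac\varepsilon2e^{2\tau}=\frac23\lambda\tau$.

Since $\partial_\rho b=2\tau b$ and $\partial_\rho\kappa=-\kappa^2$, differentiation gives
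$$\partial_\rho\log H=-2\tau(2-V)+\kappa^2bV,\qquad V:=\frac{3P}{P^2-b^2}-\frac1P\le\frac{3P}{2P-1}-\frac1P .$$
The inequality uses $b\le P-1$.

**Case 1: $P\ge2$.** Then $V\le\frac32$, so
$$\partial_\rho\log H\le-\tau+\tfrac32\kappa^2b\le-\tau(1-\kappa^2\lambda)\le-c\tau .$$

**Case 2: $P\le2$.** Then $2-V\ge\frac{P^2-1}{P(2P-1)}\ge\frac b4$, so
$$\partial_\rho\log H\le-\tfrac12\tau b+2\kappa^2b\le-c\tau .$$

In both cases $H\ge P^{-2}\ge c/\log^2h$, so $H'\le-c/\log h$. Lemma E.1 now gives $\partial_\rho L_t(\rho^2)<0$. $\square$

### E.3 Proof of Theorem 5.4(3)

Here $\lambda\ge e^m$, and the error factor in Proposition 5.2 is $1+o(1)$. Setting $\rho=1$ there gives the formula for $L_t(1)$, since $b\to\infty$.

Put $B=\varepsilon e^{2\tau}=\frac43\lambda\tau$ and $s=2\tau(1-\rho)$. Then
$$b=\tfrac12Be^{-s},\qquad P-b=1+\kappa\tfrac\lambda3se^{-s},\qquad H=\frac{1+\frac{P-b}{P+b}}{2(P+b)^{1/2}(P-b)^{3/2}}.\tag{13}$$
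Because $f_\lambda'(s)=\frac13e^{-s/3}\big[\lambda e^{-s}(1-\frac43s)-1\big]$, the unique maximizer of $f_\lambda$ on $[0,\infty)$ is $s_\lambda$. We have $s_\lambda\ge s_{e^m}>0$ and $f_\lambda(s_\lambda)\asymp\lambda$. The claimed optimal value is
$$\ell:=\tfrac12B^{-1/2}f_\lambda(s_\lambda)^{-3/2}\asymp B^{-1/2}\lambda^{-3/2}\asymp\tau^{3/2}he^{-4\tau},$$
and $\ell=o(1)$. Let $K\ge1$ be a constant, chosen in Case 2.

**Case 1: $s\le K$.** Here $b\to\infty$, $\kappa\to1$ and $\frac{P-b}{P+b}\to0$. By (13),
$$H=(1+o(1))\tfrac12B^{-1/2}f_\lambda(s)^{-3/2},$$
and $L_t\ge(1-o(1))H$. At $s=s_\lambda$, the ratio of the second term in Proposition 5.2 to $H$ is at most
$$\frac1h\Big(\frac{P+b}{P-b}\Big)^{1/2}\le\frac1h\Big(\frac{\kappa+1}{\kappa-1}\Big)^{1/2}=O(\sqrt\tau/h).$$
So $L_t=(1+o(1))\ell$ at $s=s_\lambda$.

**Case 2: $s\ge K$ and $\rho\ge\frac14$.** If $b\le1$, then $H\ge P^{-2}\ge\frac1{25}$. If $b\ge1$, then $P+b\le6b$, and (13) gives
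$$H\ge cB^{-1/2}f_\lambda(s)^{-3/2}\ge c\,\ell\,\big[(1+s)e^{-s/3}\big]^{-3/2}.$$
For a large enough $K$, we get $L_t\ge2\ell$ in both situations.

**Case 3: $\rho\le\frac14$ and $\tau\le\frac34\log h$.** Lemma C.1 with $\Gamma=\gamma$ and $\sigma=\frac14$ has $Z_t\le8h^{-1/8}$. Hence $L_t=1+o(1)$.

**Case 4: $\rho\le\frac14$ and $\tau\ge\frac34\log h$.** We show by induction that $|r|\le|r_0|$ and $|d|\le\varepsilon$. Under these bounds, (4) gives $|d'|\le|d|$ and
$$\rho|w|\le n\le\varepsilon+\tfrac14(2+\varepsilon)\le0.55 .$$
Thus $q|r\bar w|\le2n$, and the multiplier of $r$ in (4) has modulus between $1-2\gamma n(1+\gamma)$ and $1-2\gamma n(1-\gamma)$. For small $\gamma$, this range lies in $[e^{-5\gamma/4},1]$. The induction closes, and $L_t\ge\frac12e^{-5\tau/2}$. Therefore
$$\ell/L_t\le C\tau^{3/2}he^{-3\tau/2}\le Ch^{-1/8}\log^3h=o(1).$$

The four cases show that $\min L_t=(1+o(1))\ell$. They also show that every minimizer satisfies $s\le K$ and $f_\lambda(s)\ge(1-o(1))f_\lambda(s_\lambda)$.

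The function $f_\lambda(s)/\lambda$ extends continuously to $(1/\lambda,s)\in[0,1]\times[0,K]$, and it has a unique maximizer in $s$ for each value of $1/\lambda$. Compactness gives $s=s_\lambda+o(1)$. Finally, $\tau\delta^2=\frac12(1+\rho)s=s_\lambda+o(1)$. $\square$

### E.4 Proof of Theorem 5.4(2)

For $\tau\le\log^2h$, the claim follows from part 3, since $s_\lambda\ge s_{e^m}>0$. For $\tau\ge\log^2h$, take $\rho=\frac12$ in (12). Then $P+b\cos\theta\ge b=\frac\varepsilon2e^\tau$, so by Theorem 5.1,
$$L_t(\tfrac14)\le4he^{-2\tau+O(\vartheta\tau)}\le4he^{-\tau}<\tfrac1{2h}\le L_t(1).\qquad\square$$

## F The Critical Learning Rate

**Proof of Theorem 5.5.** Here $\gamma=1$ and $g=\rho$. The first claim is Theorem 5.3(2). For the second, let $t_0=\frac14\log_2h$, so that $4^{t_0}=1/\varepsilon$. We show that a suitable unbalanced allocation has exponentially small loss, while the balanced loss decays more slowly.

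**Step 1: an unbalanced allocation.** Depending only on $\beta$, fix $g\in(\frac12,1)$ and $\iota\in(0,\frac12)$ with
$$\big(1+g(1-\iota)\big)^{1+\beta/2}>2 .$$
For every $\theta$ we have $x_0\ge c\varepsilon$. By (11), $x$ grows by a factor of at least $(1+g(1-\iota))^2e^{-C\varepsilon}$ per step until it reaches $\iota$, and it stays at least $\iota$ afterwards. Hence $x_j\in[\iota,\frac65]$ for all $j\ge(1+\frac\beta2)t_0$.

We claim that
$$\min\big\{|\Pi_g(x)|,\ |\Pi_g(x)\,\Pi_g(F_g(x))|\big\}<1\qquad\text{on }[\iota,\tfrac65].\tag{14}$$
Put $k=2g-1$ and $k_1=2g-g^2$, both in $(0,1)$. Then
$$\Pi_g(1+z)=-k-k_1z+g^2z^2 .$$
The function $\Pi_g$ strictly decreases on $[0,\frac65]$, with $\Pi_g(0)=1$ and $\Pi_g(1)=-k$. So we need only consider $x=1+z$ with $0<z\le\frac15$ and $A:=-\Pi_g(x)\ge1$.

In that case $1\le A\le k+k_1z\le\frac65$, which forces $k\ge\frac45$. Also $F_g(x)=1-Az$ with $Az\in[z,\frac14]$. It follows that
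$$-(k-k_1z)\le\Pi_g(F_g(x))\le0 .$$
The product in (14) is thus at most $(k+k_1z)(k-k_1z)<1$, which proves the claim.

By compactness, the minimum in (14) is bounded away from $1$. By (11), for large $h$ and from any step $j\ge(1+\frac\beta2)t_0$, the residual contracts by a fixed factor within one or two steps. The residuals and the one-step multipliers are bounded. Hence there is $a=a(\beta)>0$ such that
$$L_t(g^2)\le Ce^{-4at}\qquad\text{for all }t\ge(1+\beta)t_0.\tag{15}$$

**Step 2: the balanced allocation.** Now let $g=1$, so that $F_1(x)=x(2-x)^2$ and $x_0=\varepsilon\cos^2(\theta/2)$.

Set $\xi_0=\frac45$, and choose $\xi_{i+1}\in(0,\xi_i)$ with $F_1(\xi_{i+1})=\xi_i$. Then $1.44\le\xi_i/\xi_{i+1}\le4$. Hence $\xi_N\in[\varepsilon/8,\varepsilon/2]$ for some $N=O(\log h)$. The angles with $|\log(x_0/\xi_N)|\le0.01$ form a set of $\nu$-measure at least $c$. Fix such an angle.

On $(0,1]$ we have
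$$\Big|\frac{d\log F_1}{d\log x}\Big|=\Big|1-\frac{2x}{2-x}\Big|\le1 .$$
By (11) and induction, $|\log(x_j/\xi_{N-j})|\le0.01+O(\varepsilon N)\le0.02$ for $j\le N$. Consequently $|r_j|\ge1-x_j\ge0.1$ for $j\le N$, and $x_N\in I:=[\frac34,\frac65]$.

The image $F_1(I)=[0.768,\frac{75}{64}]$ lies in the interior of $I$. By (11), $x_j\in I$ for all $j\ge N$. On $I$ we have $|\Pi_1(x)|\ge\frac{11}{16}$ and $|\Pi_1(x)|\ge1-C|1-x|$. Since $|1-x|\le|r|+3\varepsilon$, every step from $N$ onward satisfies
$$|r'|\ge|r|\max\big\{\tfrac12,\ 1-C|r|-C\varepsilon\big\}.$$
Choose $\varrho\in(0,0.1)$, depending only on $a$, so that for large $h$ the second term is at least $e^{-a}$ whenever $|r|\le\varrho$. Induction gives $|r_t|\ge\frac\varrho2e^{-at}$ for all $t$. Hence $L_t(1)\ge ce^{-2at}$.

Since $t_0\to\infty$, comparison with (15) gives $L_t(1)>\min_qL_t(q)$ for all $t\ge(1+\beta)t_0$. $\square$
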